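# Affine Hulls Decide the Computational Cost of Label Noise for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under many kinds of label noise, the noisy posterior still determines the Bayes classifier, so a plug-in rule is consistent. Whether that classifier can be found efficiently has been studied one noise model at a time. We classify all convex noise models for multiclass linear classifiers with margin $\gamma$ and arbitrary feature distributions. A model assigns to each class a convex set of possible laws for the observed label. If the affine hull of each set misses all the other sets, the Bayes classifier can be learned in quasi-polynomial time by a plug-in rule that never estimates the noise. For every other identifiable model, the statistical query complexity at inverse-polynomial error is $\exp(\tilde\Theta(\gamma^{-1/2}))$, and a standard lattice assumption rules out every quasi-polynomial algorithm. The tractable side contains all transition matrices with distinct rows, including singular ones. It also contains instance-dependent partial labels, and instance-dependent symmetric noise with at least three classes.

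## 1 Introduction

Let $X$ be a random feature vector in the unit ball of $\mathbb R^d$, with class $Y=f(X)\in[K]$. We assume that $f$ is linear with margin $\gamma$: there are $w_1,\dots,w_K$ of norm at most one such that, almost surely,

$$\langle w_{f(X)}-w_l,\,X\rangle\ \ge\ \gamma\qquad\text{for all } l\ne f(X). \tag{1}$$

The law of $X$ is otherwise arbitrary. The learner never sees $Y$. It receives independent copies of $(X,Z)$, where $Z\in[m]$ may encode a corrupted label, a set of candidate labels, or a list of votes. Write $q(x)\in\mathbb R^m$ for the noisy posterior, that is, the law of $Z$ given $X=x$. A classifier $g$ is judged by its clean error

$$L(g)=\mathbb P[g(X)\ne Y].$$

The Bayes error is zero. To *learn* means to output $g$ with $L(g)\le\varepsilon$, with probability at least $2/3$. Throughout, $0<\gamma,\varepsilon\le 1/2$.

A *noise model* is a tuple $(P_1,\dots,P_K)$ of nonempty compact convex sets of distributions on $[m]$. The only promise about the noise is that

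$$q(X)\in P_{f(X)}\quad\text{almost surely}. \tag{2}$$

For class-conditional noise, $P_l$ is the $l$th row of a transition matrix. For symmetric noise whose rate varies with the instance, $P_l$ is a segment. For Massart noise, $P_l=\{q:q_l\ge1-\eta\}$.

If two of the sets meet, learning is impossible even when $X$ is constant. If they are disjoint, then $q(x)$ determines $f(x)$, and polynomially many examples suffice (Remark 2). This leaves the computational question: *for which noise models can the Bayes classifier be learned efficiently?*

**Related work.** Plug-in rules stay consistent under symmetric noise of rate below $1/2$ for two classes [1], and below $(K-1)/K$ for $K$ classes [2]. These results give no running time. Efficient methods for class-conditional noise invert the transition matrix [3], [4], so they do not apply when it is singular. Diakonikolas, Ma, Ren and Tzamos [5] proved superpolynomial statistical query (SQ) lower bounds, without a margin assumption, for certain matrices in which one row is a mixture of the others. Their results do not decide the other singular matrices, or the problem with a margin.

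For two classes and Massart noise, error $\eta+\varepsilon$ on the noisy labels is attainable in polynomial time [6]. Bayes-optimal error is hard, both for SQ algorithms [7]–[9] and under the Learning with Errors (LWE) assumption [10]. Partial labels are statistically tractable [11]. They are computationally tractable when the coarsening is independent of the instance and preserves information [12]. We know of no earlier criterion that covers these models together.

Our tools have several sources. The estimator is the multicalibration procedure of [13]; see [14], [15] for its relation to boosting and noise. The polynomials in Lemma 2 go back to [16], [17]. Such polynomials and Chebyshev polynomials were applied to margin classifiers in [18], [19], and one-sided approximation was used for learning in [20]. The counting argument in Lemma 3 is standard [21].

**Our contribution.** We show that the answer depends only on whether the *affine hull* of some $P_i$ meets another set $P_j$.

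- If none does, the Bayes classifier can be learned in time $\mathrm{poly}(d,1/\varepsilon)\cdot(1/\gamma)^{O(\log(1/\gamma))}$ (Theorem 1).
- If one does and the sets are disjoint, the SQ complexity is $\exp(\tilde\Theta(\gamma^{-1/2}))$ for suitable $d,1/\varepsilon=\mathrm{poly}(1/\gamma)$ (Theorems 1 and 2). Under subexponential LWE, no algorithm of any kind runs in quasi-polynomial time (Theorem 3).
- The margin cannot be dropped. Without it, every transition matrix in which one row is a mixture of the others has SQ complexity $2^{\Omega(\sqrt d)}$ (Theorem 4).

## 2 Main Results

We first construct an estimate of the noisy posterior and show that its plug-in rule is accurate. The estimate need not be close to $q$, which may be an arbitrarily complicated function. We then prove the matching lower bounds.

**Definition 1 (Separation).** For a noise model, let

$$\Delta_0=\min_{i\ne j}\operatorname{dist}(P_i,P_j),\qquad \Delta_1=\min_{i\ne j}\operatorname{dist}(\operatorname{aff}P_i,\,P_j),$$

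in Euclidean distance, so that $\Delta_1\le\Delta_0$. The model is *identifiable* if $\Delta_0>0$ and *affinely separated* if $\Delta_1>0$. For $0<\delta\le\Delta_0/3$, a *$\delta$-decoder* is a map $h:\mathbb R^m\to[K]$ such that $h(c)=i$ whenever $\operatorname{dist}(c,P_i)<\delta$.

A decoder can always be built from $\binom K2$ fixed linear comparisons. In most examples it is simply the arg max. The model is fixed, and implicit constants may depend on it.

**Definition 2 (Statistical queries [3]).** An SQ learner adaptively submits functions $\phi(x,z)\in[-1,1]$ with tolerances $\tau$. For each, it receives an arbitrary number within $\tau$ of $\mathbb E\phi(X,Z)$. Its *cost* is the larger of the number of queries and the largest $1/\tau$.

Write a polynomial as $R(x)=\sum_j\langle R^{(j)},x^{\otimes j}\rangle$ with symmetric tensors $R^{(j)}$, and put $\|R\|=\sum_j\|R^{(j)}\|_F$. This norm is submultiplicative, and $|R(x)|\le\|R\|$ on the unit ball.

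**Lemma 1 (Calibrated posterior).** Let $D\in\mathbb N$ and $\beta\in(0,1)$. In time $\mathrm{poly}(d,D,(2/\beta)^m)$ one can compute a map $\hat c$, whose values are nonnegative vectors of sum at most one, with the following property. With probability at least $2/3$,

$$\mathbb E\,\big\langle T_{\hat c(X)}(X),\ q(X)-\hat c(X)\big\rangle\ \le\ 4mW\beta \tag{3}$$

for every $W$ and every family $(T_c)$ of $\mathbb R^m$-valued polynomials of degree at most $D$ whose coordinates have norm at most $W$. An SQ version costs an extra factor $d^{O(D)}$.

*Proof.* Let $\mathcal G=(\beta\mathbb Z\cap[0,1])^m$ and $\tau=\beta/|\mathcal G|$. Maintain a function $\hat q$ with values in the simplex, initially constant. Let $\hat c(x)\in\mathcal G$ be $\hat q(x)$ rounded down in each coordinate. In each round, estimate to within $\tau$ in Frobenius norm all the tensors

$$G_{c,j,z}=\mathbb E\big[\mathbf 1\{\hat c(X)=c\}\,(\mathbf 1\{Z=z\}-\hat q_z(X))\,X^{\otimes j}\big],\qquad c\in\mathcal G,\ 0\le j\le D,\ z\in[m].$$

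If every estimate has norm below $2\tau$, stop. Otherwise take one of norm at least $2\tau$, normalize it to a unit tensor $U$, and set

$$\phi(x)=\mathbf 1\{\hat c(x)=c\}\langle U,x^{\otimes j}\rangle\in[-1,1].$$

Replace $\hat q$ by the Euclidean projection of $\hat q+\tau\phi e_z$ onto the simplex.

We have $\mathbb E[\phi\cdot(q_z-\hat q_z)]=\langle U,G_{c,j,z}\rangle\ge\tau$. Hence each update lowers $\mathbb E\|q-\hat q\|^2$ by at least $2\tau^2-\tau^2=\tau^2$. This quantity starts at no more than $2$, so there are at most $3/\tau^2$ rounds.

At termination, every $\|G_{c,j,z}\|_F\le3\tau$. Therefore

$$\mathbb E\langle T_{\hat c},q-\hat q\rangle\le|\mathcal G|\,mW\cdot3\tau=3mW\beta.$$

Replacing $\hat q$ by $\hat c$ adds at most $mW\beta$, which proves (3).

The integrand defining each tensor has norm at most one. By Chebyshev's inequality and a union bound, $9|\mathcal G|(D+1)m/\tau^4$ fresh examples per round make all the empirical means accurate with probability at least $2/3$. These means are stored as weighted lists of examples and handled through $\langle x^{\otimes j},y^{\otimes j}\rangle=\langle x,y\rangle^j$. The function $\hat q$ is evaluated by replaying the updates. An SQ learner instead queries each tensor entry with tolerance $\tau d^{-j/2}$. ∎

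The next polynomials depend on the unknown classifier. They appear only in the analysis.

**Lemma 2 (Selectors).** Fix $\kappa\in(0,1)$. There are nonnegative polynomials $R_1,\dots,R_K$, of degree at most $D_0=O(\log(1/\gamma))$ and norm at most $W_0=(1/\gamma)^{O(\log(1/\gamma))}$, such that at every $x$ in the unit ball satisfying (1),

$$R_{f(x)}(x)\ge1,\qquad\sum_{l\ne f(x)}R_l(x)\le\kappa R_{f(x)}(x). \tag{4}$$

*Proof.* Let $J=\lceil\log_2(1/\gamma)\rceil$, and choose an integer $k$ with $K9^{-k}\le\kappa/2$. Put

$$A(t)=\prod_{r=0}^{J}(1+2^rt)^{2k},\qquad B(t)=A(t)+A(-t).$$

Then $A\ge0$ everywhere, $A(t)\ge1$ for $t\ge0$, and $B\ge1$. For $t\in[\gamma,2]$, some $2^rt$ lies in $[1,2]$. For that $r$ we have $|1-2^rt|\le(1+2^rt)/3$, and for all other $r$ we have $|1-2^rt|\le1+2^rt$. Hence $A(-t)\le9^{-k}A(t)$.

Let $\ell_{lj}(x)=\langle w_l-w_j,x\rangle$ and define

$$V=\prod_{j<l}B(\ell_{lj}),\qquad R_l=V\prod_{j\ne l}\frac{A(\ell_{lj})}{B(\ell_{lj})}.$$

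Since $B$ is even, the denominators cancel. So $R_l$ is a polynomial of degree at most $D_0=K(K-1)k(J+1)$. Each affine factor has norm at most $5/\gamma$, so we may take $W_0=2^{K^2}(5/\gamma)^{D_0}$.

Suppose $f(x)=i$. Then $R_i(x)$ is a product of numbers that are at least one. Moreover $R_i\ge(1-K9^{-k})V\ge V/2$, while $R_l\le9^{-k}V$ for $l\ne i$. This gives (4). ∎

We can now state the upper bounds.

**Theorem 1.** Let $h$ be a $\delta$-decoder of an identifiable noise model. For suitable $D$ and $\beta$, the plug-in rule $g=h\circ\hat c$ has $L(g)\le\varepsilon$ with probability at least $2/3$, in the following time.

(a) If the model is affinely separated and $\delta\le\Delta_1/3$, the time is

$$\mathrm{poly}(d,1/\varepsilon)\cdot(1/\gamma)^{O(\log(1/\gamma))}.$$

(b) In general, the time is

$$\mathrm{poly}(d)\cdot\exp\Big(O\big(\gamma^{-1/2}(\log^2(1/\gamma)+\log(1/\varepsilon))\big)\Big).$$

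In each case $D$ and $\beta$ depend only on $K,m,\delta,\gamma,\varepsilon$, and the implicit constants depend only on $K,m,\delta$.

*Proof.* Apply Lemma 2 with $\kappa=\delta/4$. Fix a possible value $c$ of $\hat c$, and note that $\|q-c\|\le2$ for every distribution $q$.

Let $\delta_l=\operatorname{dist}(c,P_l)$. Let $u_l$ be the unit vector pointing from $c$ to its nearest point in $P_l$, or zero if $c\in P_l$. By convexity,

$$\langle u_l,q-c\rangle\ge\delta_l\qquad\text{for all }q\in P_l. \tag{5}$$

Put $T=\sum_lR_lu_l$. By (4), at a point $x$ of class $l$,

$$\langle u_l,q(x)-c\rangle\ge\delta\quad\Longrightarrow\quad\langle T(x),q(x)-c\rangle\ge R_l(x)(\delta-2\kappa)\ge\delta/2. \tag{6}$$

The implication (6) holds for any choice of vectors $u_1,\dots,u_K$ of norm at most one.

If every $\delta_l\ge\delta$, set $T_c=T$. Then (5) and (6) give $\langle T_c(x),q(x)-c\rangle\ge\delta/2$ on all classes. Otherwise exactly one index $i$ has $\delta_i<\delta$, and $h(c)=i$. We treat such $c$ separately for the two parts.

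*(a)* Let $c'$ be the point of $P_i$ nearest to $c$. Keep $u_i$, and redefine $u_j$ for each $j\ne i$ as follows. Take a closest pair $a\in\operatorname{aff}P_i$, $b\in P_j$, and let $u_j=(b-a)/\|b-a\|$. The function $\langle u_j,\cdot\rangle$ is constant on $\operatorname{aff}P_i$, and on $P_j$ it exceeds that constant by at least $\Delta_1$. Therefore

$$\langle u_j,q-c\rangle\ge\Delta_1-\delta_i\ge\delta\quad(q\in P_j),$$

$$\langle u_j,q-c\rangle=\langle u_j,c'-c\rangle\ge-\delta_i\quad(q\in P_i). \tag{7}$$

Set $T_c=\sum_lR_lu_l$ with these vectors. On the classes $j\ne i$, (6) applies. On class $i$, (4), (5) and (7) give

$$\langle T_c(x),q(x)-c\rangle\ \ge\ \delta_i\Big(R_i(x)-\sum_{j\ne i}R_j(x)\Big)\ \ge\ 0.$$

We have shown that, for every $c$ and almost every $x$,

$$\tfrac\delta2\,\mathbf 1\{h(c)\ne f(x)\}\ \le\ \langle T_c(x),q(x)-c\rangle. \tag{8}$$

Substitute $c=\hat c(X)$ and apply (3) with $D=D_0$ and $W=KW_0$. This gives $L(g)\le8mKW_0\beta/\delta$. Taking $\beta=\varepsilon\delta/(8mKW_0)$ proves (a).

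*(b)* Keep the original vectors $u_l$. Let $C_r$ be the Chebyshev polynomial of degree $r$, and put

$$F_i=\frac{\sum_{j\ne i}C_r(1+\ell_{ji})^2}{C_r(1+\gamma)^2},\qquad T_c=F_i\,T.$$

On a class $j\ne i$ we have $\ell_{ji}\ge\gamma$, so $F_i\ge1$. By (6), $\langle T_c,q-c\rangle\ge\delta/2$ there.

On class $i$, every $1+\ell_{ji}$ lies in $[-1,1]$, so $0\le F_i\le K/C_r(1+\gamma)^2$. Recall that $C_r(1+\gamma)\ge\frac12(1+\sqrt{2\gamma})^r$. Some $r=O(\gamma^{-1/2}\log(W_0/\varepsilon))$ therefore makes $F_i\le\varepsilon\delta/(8KW_0)$ on class $i$. Since $|\langle T,q-c\rangle|\le2KW_0$, inequality (8) holds after adding $\varepsilon\delta/4$ to its right side.

The absolute values of the coefficients of $C_r$ sum to at most $3^r$, and $\|1+\ell_{ji}\|\le3$. So $T_c$ has degree at most $D=D_0+2r$, and its coordinates have norm at most $W=K^2W_0\,81^r$. With $\beta=\varepsilon\delta/(16mW)$, inequality (3) gives $L(g)\le\varepsilon$. ∎

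**Remark 1.** Affine separation is used only in the choice of the vectors $u_j$ that leads to (7). The selectors $R_j$ can be very large on class $i$, and the noise is free to move $q(x)$ within $P_i$. A functional that is constant on $P_i$ ignores this movement. Such a functional can strictly separate $P_j$ from $P_i$ exactly when $P_j$ misses $\operatorname{aff}P_i$.

**Remark 2.** Every identifiable model is learnable from $O(d/\varepsilon^2)$ examples if time is unlimited. To see this, choose affine functions $a_{ij}=-a_{ji}$ with $a_{ii}=0$ and $a_{ij}\ge\Delta_0/2$ on $P_i$ for $j\ne i$. Then $\Gamma(g,g')=\mathbb E\,a_{g(X)g'(X)}(e_Z)$ is antisymmetric, and $\Gamma(f,g)\ge\Delta_0L(g)/2$.

By VC theory, $O(d/\zeta^2)$ examples estimate $\Gamma$ to within $\zeta$, uniformly over pairs of linear classifiers. A maximizer $\hat g$ of the empirical value of $\min_{g'}\Gamma(g,g')$ then has $\Gamma(\hat g,f)\ge-2\zeta$. Hence $L(\hat g)\le4\zeta/\Delta_0$. The lower bounds below are therefore computational.

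All three lower bounds use the same test. Fix a class $i$, a point $c\in P_i$, and points $q^l\in P_l$ for $l\ne i$. Call a law of $(X,Z)$ *null* if $Z$ is independent of $X$ and has law $c$. Call it *$p$-planted* if it obeys (2), if $\mathbb P[f(X)\ne i]\ge p$, and if $q(X)=q^{f(X)}$ whenever $f(X)\ne i$. For a classifier $g$, put

$$\phi_g(x,z)=\tfrac12\langle q^{g(x)}-c,\ e_z-c\rangle\quad\text{if }g(x)\ne i,$$

and $\phi_g(x,z)=0$ otherwise. Then $|\phi_g|\le1$, and $\phi_g$ has mean zero under a null law. Under a $p$-planted law, $\mathbb E\phi_f\ge p\Delta_0^2/2$ and $|\mathbb E\phi_g-\mathbb E\phi_f|\le2L(g)$. Hence

$$L(g)\le p\Delta_0^2/8\quad\Longrightarrow\quad\mathbb E\phi_g\ge p\Delta_0^2/4. \tag{9}$$

**Lemma 3.** Let $\mathcal D_0$ be null. Let $\mathcal D_1,\dots,\mathcal D_N$ be $p$-planted, with densities $1+\rho_s$ relative to $\mathcal D_0$. Suppose that in $L^2(\mathcal D_0)$ we have $\|\rho_s\|^2\le b$ and $|\langle\rho_s,\rho_t\rangle|\le\nu$ for $s\ne t$. Suppose also that $\tau:=\sqrt{2\nu}<p\Delta_0^2/4$. An SQ learner that attains error $p\Delta_0^2/8$ on every $\mathcal D_s$ either uses a tolerance below $\tau$ or makes at least $2N\nu/(3b)-1$ queries.

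*Proof.* Suppose a query $\phi$ has $|\langle\phi,\rho_s\rangle|>\tau$ for $k$ indices $s$. Summing these with signs and applying Cauchy–Schwarz gives $k^2\tau^2\le kb+k^2\nu$. Thus $k\le b/\nu$.

Suppose all tolerances are at least $\tau$. Fix the learner's coins, and answer each of its at most $Q$ queries by the mean under $\mathcal D_0$. Let $g$ be the output. For all but $(Q+1)b/\nu$ indices $s$, these answers are valid for $\mathcal D_s$ and $\mathbb E_{\mathcal D_s}\phi_g\le\tau$. By (9), the learner fails for those $s$. Averaging over the coins gives $(Q+1)b/\nu\ge2N/3$. ∎

For large $n$ divisible by four, fix a family $\mathcal S_n$ of at least $2^{0.4n}$ subsets of $[n]$, each of size $n/2$, with pairwise symmetric differences of size at least $n/8$. Greedy selection produces one, because a Hamming ball of radius $n/8$ has at most $2^{0.55n}$ points.

**Theorem 2.** Suppose the model is identifiable but not affinely separated. For all small $\gamma$, every SQ learner has cost $\exp(\Omega(\gamma^{-1/2}))$. This holds already for some $d\le1/\gamma$ and for $\varepsilon=\Delta_0^2\gamma^{1/4}/8$.

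*Proof.* Choose $i\ne j$ and $q^j\in P_j\cap\operatorname{aff}P_i$. Let $c$ lie in the relative interior of $P_i$, and let $v=q^j-c\neq0$. The vector $v$ is parallel to $\operatorname{aff}P_i$, so there is $\lambda>0$ with

$$c+v\in P_j,\qquad c+\theta v\in P_i\quad\text{for }|\theta|\le\lambda. \tag{10}$$

In particular, $v_z=0$ whenever $c_z=0$.

Pick $\omega_0\in(0,\pi/2]$ with $\omega_0/(\pi-\omega_0)\le\lambda$. Let $\psi(t)$ be the average of $\cos(\omega t)$ over $\omega\in[\omega_0,\pi]$. Then $\psi(0)=1$, and for every nonzero integer $t$,

$$|\psi(t)|=\frac{|\sin(\omega_0t)|}{(\pi-\omega_0)|t|}\le\lambda.$$

Let $n$ be the largest multiple of four not exceeding $\gamma^{-1/2}$. Draw $y$ uniformly from $\{\pm1\}^n$, and let $X=yy^\top/n$, a unit vector in dimension $n^2$. For $S\in\mathcal S_n$, define the integer $t_S=\frac12\sum_{k\in S}y_k$.

Under $\mathcal D_S$, the class is $j$ if $t_S=0$ and $i$ otherwise, and

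$$q(X)=c+\psi(t_S)\,v.$$

This is a function of $X$ because $\psi$ is even, and it satisfies (2) by (10).

To check the margin, let $w=(I-\frac n2\mathbf 1_S\mathbf 1_S^\top)/n^2$. Then $\|w\|_F\le1$ and $\langle w,X\rangle=(1-2t_S^2)/n^2$. Taking $w_j=w$, $w_i=-w$ and all other weights zero gives margin at least $n^{-2}\ge\gamma$. Also $\mathbb P[t_S=0]\ge n^{-1/2}$, so $\mathcal D_S$ is $p$-planted with $p=\gamma^{1/4}$.

Let $\mathcal D_0$ be the null law with the same marginal for $X$. Then $\rho_S=\psi(t_S)v_Z/c_Z$, and

$$\langle\rho_S,\rho_{S'}\rangle=b\,\mathbb E[\psi(t_S)\psi(t_{S'})],\qquad b=\sum_{z:\,c_z>0}v_z^2/c_z.$$

The last expectation is an average of terms $\mathbb E\exp\big(\sqrt{-1}(\omega t_S+\omega't_{S'})\big)$ with $|\omega|,|\omega'|\in[\omega_0,\pi]$. Each term is a product over coordinates. Every factor has modulus at most one, and a coordinate in $S\triangle S'$ contributes at most $\cos(\omega_0/2)$.

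Lemma 3 therefore applies with $\nu=b\cos(\omega_0/2)^{n/8}=2^{-\Omega(n)}$. Since $N\nu/b\ge2^{0.4n-n/16}$, both of its alternatives give cost $2^{\Omega(n)}$. ∎

To go beyond statistical queries, we use the following form of LWE. It follows from the standard subexponential LWE assumption with polynomial modulus; see [10, Section 2].

**Assumption (LWE).** Let $s$ be uniform on $\{\pm1\}^n$. Consider independent samples $(a,\langle s,a\rangle+e\bmod1)$, where $a$ is uniform on $[0,1)^n$ and $e\sim N(0,n^{-6})$. No algorithm running in time $2^{O(\sqrt n)}$ distinguishes these from uniform samples with constant advantage.

**Theorem 3.** Assume LWE, and suppose the model is identifiable but not affinely separated. Then no learner runs in time $2^{O(N^{1/16})}$, where $N=\max\{d,1/\gamma,1/\varepsilon\}$ and the time includes evaluating the output classifier.

The proof is in Appendix A. The next result, proved in Appendix B, shows that Theorem 1(a) needs its margin.

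**Theorem 4.** Suppose the model is identifiable, and some $c\in P_i$ is a mixture $c=\sum_l\pi_lq^l$ with $q^l\in P_l$ and $\pi_i<1$. Without a margin assumption, SQ learning of linear classifiers costs $2^{\Omega(\sqrt d)}$ for some $\varepsilon=\Theta(d^{-1/4})$.

Theorems 1–3 together give the classification.

**Corollary 1.** Every noise model falls into exactly one of three cases.

1. If $\Delta_0=0$, learning is impossible.
2. If $\Delta_0>0=\Delta_1$, polynomially many examples suffice. At $d=\lfloor1/\gamma\rfloor$ and $\varepsilon=\Delta_0^2\gamma^{1/4}/8$, the optimal SQ cost is $\exp(\tilde\Theta(\gamma^{-1/2}))$. Under LWE, there is no quasi-polynomial learner.
3. If $\Delta_1>0$, a plug-in rule learns in quasi-polynomial time, from examples or from statistical queries.

## 3 Examples

**Class-conditional noise.** Here each $P_l$ is a single row of a transition matrix $H$, so $\Delta_1=\Delta_0$. Theorem 1(a) applies to every matrix with distinct rows, whatever its rank.

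Suppose in addition that $H_{ll}\ge H_{lj}+\sigma$ for all $j\ne l$. Then the rows are at distance at least $\sigma$, and the arg max is a $(\sigma/3)$-decoder. The learner needs to know only $\sigma$, and not $H$. For instance, in

$$H=\begin{pmatrix}0.6&0&0.4\\0&0.6&0.4\\0.3&0.3&0.4\end{pmatrix}$$

the third row is the average of the first two. This matrix is tractable with an inverse-polynomial margin (Theorem 1), and has SQ cost $2^{\Omega(\sqrt d)}$ without a margin (Theorem 4).

**Instance-dependent symmetric noise.** Suppose the label is replaced by a uniformly chosen wrong label with an unknown probability $\alpha(x)\in[0,\bar\alpha]$, where $0<\bar\alpha<(K-1)/K$. As in the constant-rate case [2], the noise contracts the posterior toward the uniform distribution $\mathbf u$:

$$P_l=\{\mathbf u+\theta(e_l-\mathbf u):\ \theta_0\le\theta\le1\},\qquad\theta_0=1-\frac{K\bar\alpha}{K-1}.$$

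The vectors $e_l-\mathbf u$ have squared length $(K-1)/K$ and pairwise cosines $-1/(K-1)$. Hence

$$\Delta_1=\theta_0\sqrt{\frac{K-2}{K-1}}.$$

For $K\ge3$, the arg max plug-in rule therefore learns in quasi-polynomial time for every $\bar\alpha$ below the information-theoretic threshold. For $K=2$, the problem is exponentially hard for every $\bar\alpha>0$.

**Massart noise.** For $0<\eta<1/2$, the sets $\{q:q_l\ge1-\eta\}$ are disjoint and have full dimension. The model is hard for every $K$.

**Partial labels.** Let $Z\subseteq[K]$ always contain the true class, and contain each wrong class with probability at most $1-\sigma$, where $0<\sigma<1$. Its law may otherwise depend arbitrarily on $x$. The affine equation $\mathbb P[i\in Z]=1$ holds on $P_i$ and fails throughout every other $P_j$. So Theorem 1(a) applies.

Now allow the true class to be omitted with an instance-dependent probability of at most $\eta$, where $0<\eta<\sigma$. The sets remain disjoint but acquire full dimension. The problem becomes hard, however small the fixed constant $\eta$ is.

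## 4 Discussion

For linear classifiers with a margin, disjointness of the sets $P_l$ decides whether the Bayes classifier can be learned. The position of their affine hulls decides the cost, which is either quasi-polynomial or exponential in $\gamma^{-1/2}$, up to logarithmic factors in the exponent. One plug-in procedure attains both bounds without estimating or inverting the noise.

Three questions remain open. First, we do not know whether every affinely separated model admits a polynomial-time learner. Second, our lower bounds concern inverse-polynomial error, and our exponents depend on the fixed model, so constant error and growing $K$ need separate treatment. Third, Theorem 4 gives an obstruction to learning without a margin, but we do not know whether it is the only one.

## Appendix A: Proof of Theorem 3

As in [10], we lift LWE samples to Gaussian vectors, use rejection sampling, and treat real arithmetic as exact. We choose the modulus to be a random prime, which singles out one slab. Take $i,j,c,v,\lambda$ from (10). Let $n$ be large, and let $\Pi$ be the set of primes in $[n,2n]$.

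*The reduction.* Process each input sample $(a,b)$ as follows.

1. Draw $M$ uniformly from $\Pi$. Draw $y$ from $N(0,n^4I_n)$ conditioned on $y\equiv Ma\pmod M$ in every coordinate.
2. Let $r=Mb+e_0\bmod M$, where $e_0\sim N(0,\,4n^{-4}-M^2n^{-6})$ is independent.
3. Discard the sample unless $r$ is within $1/8$ of an integer $k$.
4. Draw $Z$ from $c+v$ if $M$ divides $k$, and from $c-v/(M-1)$ otherwise. Output $Z$ and $X=(yy^\top/n^6,\,1)/\sqrt2$. If $\|y\|>n^3$, output $X=0$ instead.

For both kinds of input, $r$ is uniform modulo $M$, so a sample is kept with probability $1/4$.

*Uniform input.* Given $(y,M)$, the integer $k$ is uniform modulo $M$. So $Z$ has conditional law

$$\tfrac1M(c+v)+\big(1-\tfrac1M\big)\Big(c-\frac v{M-1}\Big)=c.$$

The output law is null.

*LWE input.* By Poisson summation, $N(0,n^4)$ modulo $M$ is within $e^{-\Omega(n^2)}$ of uniform. Up to total variation $e^{-\Omega(n^2)}$, the experiment is therefore equivalent to the following one. Draw $M$, $y\sim N(0,n^4I_n)$ and $e'\sim N(0,4n^{-4})$ independently, and set $r=\langle s,y\rangle+e'\bmod M$. At a further cost of $e^{-\Omega(n^2)}$, condition on $\|y\|\le n^3$ and $|e'|\le1/8$. We show that the resulting output law is a valid instance.

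Whether a sample is kept depends only on $(y,e')$, so $M$ remains uniform and independent of $y$. For a kept sample, $\langle s,y\rangle$ is within $1/4$ of an integer $k(y)\equiv k\pmod M$, and $|k(y)|<n^4$.

- If $k(y)=0$, the law of $Z$ given $y$ is $c+v\in P_j$.
- If $k(y)\ne0$, at most three primes in $\Pi$ divide it. The law of $Z$ given $y$ is then $c+\theta v$ with $-1/(n-1)\le\theta\le3/|\Pi|$. For large $n$, this lies in $P_i$.

These laws are unchanged when $y$ is replaced by $-y$, so they are functions of $X$.

Assign class $j$ in the first case and class $i$ in the second. The function $1/4-\langle s,y\rangle^2$ is at least $3/16$ on class $j$ and at most $-5/16$ on class $i$. It is linear in $X$, with a coefficient vector of norm at most $2n^7$. As in Theorem 2, this gives (1) with $\gamma=n^{-8}$. Finally, $\langle s,y\rangle$ has variance $n^5$ before conditioning, so class $j$ has probability $\Omega(n^{-5/2})$. The law is thus $p$-planted with $p=n^{-3}$.

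*The distinguisher.* Run the supposed learner with $d=n^2+1$, $\gamma=n^{-8}$ and $\varepsilon=n^{-4}$, cutting off any computation that exceeds its time bound. Here $N=n^8$, so the time and the number of samples are $2^{O(\sqrt n)}$. The accumulated total variation error is $o(1)$.

Given the output $g$, estimate $\mathbb E\phi_g$ to within $p\Delta_0^2/10$ from polynomially many fresh samples. For uniform input, this mean is zero. For LWE input, (9) shows that it is at least $p\Delta_0^2/4-e^{-\Omega(n^2)}$ with probability $2/3-o(1)$. Comparing the estimate with $p\Delta_0^2/8$ distinguishes the two inputs with constant advantage, contradicting the assumption. ∎

## Appendix B: Proof of Theorem 4

The idea of separating classes by tiny shifts along a hidden direction is due to [5]. We apply it to a single slab, so that quadratic features suffice.

Let $n$ be a large multiple of four, and let $\xi=2^{-n/10}$. For $y\in[-\frac12,\frac12]^n$, use the features $X=(y,1)^{\otimes2}/(n+1)$, so that $d=(n+1)^2$. Under $\mathcal D_0$, the vector $y$ is uniform and $Z\sim c$ is independent of it.

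For $S\in\mathcal S_n$, put $t_S=\sum_{k\in S}y_k$. Under $\mathcal D_S$, the vector $y$ is uniform conditioned on $t_S\in\mathbb Z+[0,\xi)$, an event of probability $\xi$. Split $[0,\xi)$ into intervals $I_l=[a_l,b_l)$ of lengths $\pi_l\xi$. If $t_S\in I_l$, the class is $l$ and $q=q^l$. If $t_S\notin[0,\xi)$, the class is $i$ and $q=c$. Thus (2) holds.

The class is almost surely the arg max of linear functions of $X$. Indeed, give class $i$ the score $0$, and give each $l\ne i$ the score $-(t_S-a_l)(t_S-b_l)$.

Under $\mathcal D_0$, the density of $t_S$ is symmetric, unimodal and $1$-Lipschitz, and its variance is $n/24$. By Chebyshev's inequality, it is at least $23/(48\sqrt n)$ at zero. It is therefore at least $1/(4\sqrt n)$ on $[0,\xi)$. Hence $\mathcal D_S$ is $p$-planted with $p=(1-\pi_i)/(4\sqrt n)$.

Symbols $z$ with $c_z=0$ never occur, and we discard them. The density of $\mathcal D_S$ relative to $\mathcal D_0$ is

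$$1+\rho_S(y,z)=\xi^{-1}\,\mathbf 1\{t_S\in\mathbb Z+[0,\xi)\}\;q_z(y)/c_z.$$

So $\|\rho_S\|^2=O(1/\xi)$ and $\mathbb E_{\mathcal D_0}|\rho_S|\le2$.

Let $S\ne S'$. Condition on $Z=z$ and on all coordinates of $y$ except two in $S\setminus S'$. This fixes $\rho_{S'}$. The conditional density $\varphi$ of $t_S$ is triangular and $1$-Lipschitz, and $t_S$ is conditionally uniform modulo one. The conditional mean of $\rho_S$ is therefore

$$\xi^{-1}\sum_l\Big(\frac{q^l_z}{c_z}-1\Big)\int_{I_l}\varphi(t)\,dt.$$

Since $\sum_l\pi_lq^l=c$, this expression vanishes if $\varphi(t)$ is replaced by $\varphi(0)$. Its absolute value is thus at most

$$\xi\sum_l\pi_l\,\big|q^l_z/c_z-1\big|\le2\xi.$$

It follows that $|\langle\rho_S,\rho_{S'}\rangle|\le4\xi$.

Apply Lemma 3 with $\nu=4\xi$ and $b=O(1/\xi)$. A learner with error $p\Delta_0^2/8=\Theta(d^{-1/4})$ needs either tolerance below $\sqrt{8\xi}$ or $\Omega(2^{0.4n}\xi^2)=\Omega(2^{0.2n})$ queries. In both cases its cost is $2^{\Omega(\sqrt d)}$. ∎
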